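\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbb{C}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\h}{^{\mathsf{H}}}
\newcommand{\dn}{\,\mathrm{d}\nu}
\newcommand{\Xs}{X_{\mathrm{s}}}
\newcommand{\Xc}{X_{\mathrm{c}}}
\newcommand{\Vr}{V_{\mathrm{rcSVD}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Quasi-Optimality of the Randomized Complex SVD with
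$O(k(\log\log k)^2)$ Samples of a Zero-Padded Fourier Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized complex SVD (rcSVD) computes an ortho-symplectic reduced basis of
size $2k$ from a subsampled randomized Fourier transform with $l$ columns. Its
quasi-optimality is known once $l$ is at least of order $k\log k$, and for general
snapshot matrices this order is necessary. We show that the obstruction disappears
when any fixed proportion of zero columns is appended to the snapshot matrix. Then
$l\ge Ck(\log\log k)^2$ suffices: with probability $1-1/k$, the squared projection
error is within a factor $1+O(k/l)$ of that of the best ortho-symplectic basis. For
fixed failure probability and large $k$ the factor is $1+(1+\eps)k/l$, which matches
the worst case of a Gaussian sketch up to $\eps$. The constants depend only on $\eps$
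and on the proportion of zero columns, but they are not of practical size. The result
covers a range of $l$ in which the sketch is not a subspace embedding.
\end{abstract}

\section{Introduction}
Reduced models of Hamiltonian systems keep their Hamiltonian form if they are obtained
by projection with a symplectic basis. In snapshot-based model order reduction (MOR),
a standard choice is the complex SVD (cSVD) \cite{Peng}, which has the smallest
projection error among the symplectic bases with orthonormal columns \cite{Buchfink}.
Its randomized version, the rcSVD, first compresses the $n$ snapshots to $l$ vectors
with a subsampled randomized Fourier transform (SRFT). A one-pass variant appears in
\cite{OnePass}. Herkert, Buchfink, Haasdonk, Rettberg and Fehr
\cite[Theorem~1]{Herkert} proved that, with probability $1-2/k$, the squared error of
the rcSVD basis of size $2k$ exceeds that of the cSVD by at most the factor
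\begin{equation}\label{old}
\bigl(1+\sqrt{1+6n/l}\bigr)^2,\qquad\text{provided that}\quad
4\bigl(\sqrt k+\sqrt{8\log(kn)}\bigr)^2\log k\le l\le n .
\end{equation}

For the closely related Hadamard sketch, Boutsidis and Gittens \cite{BG} obtained
factors close to one, and Cohen, Nelson and Woodruff \cite{CNW} removed $n$ from the
embedding dimension. These results still need $l\gtrsim k\log k$. Indeed, a coupon
collector example of Halko, Martinsson and Tropp \cite[Remark~11.2]{HMT} shows that
with fewer samples the SRFT can miss a direction of a matrix of rank $k$. The known
remedies use a different random map. For instance, $O(k)$ columns suffice if the
subsampling is replaced by a sparse random matrix \cite{Camano}, or if two rounds of
random signs and Hadamard transforms are used \cite{Yang}. The benchmark for accuracy
is due to Epperly and Webber \cite{EW}. They show that Gaussian sketches minimize the
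worst-case mean error ratio of the randomized SVD, which is $1+(1+o(1))k/l$ as
$n\to\infty$ and then $l/k\to\infty$.

We keep the algorithm and the SRFT of \cite{Herkert}, and only append zero columns to
the snapshot matrix. This amounts to calling a slightly longer FFT. Our contributions
are as follows.
\begin{enumerate}
\item If a fixed proportion $\beta$ of consecutive columns is zero, then
$l\ge C_\beta k(\log\log k)^2$ samples give the factor $1+C_\beta k/l$ with
probability $1-1/k$ (Theorem~\ref{main}). Thus the sample size falls below the
$k\log k$ barrier, and $n$ disappears from both parts of \eqref{old}.
\item Under the same assumptions, with a constant that also depends on $\eps$, the
factor is $1+(1+\eps)k/l$ for fixed failure probability and large $k$. This is the
leading term of the Gaussian benchmark.
\item Even with padding, the smallest singular value of the sketch on a
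$k$-dimensional subspace can tend to zero when $l=o(k\log k)$
(Proposition~\ref{noninj}). The theorem therefore does not follow from an embedding
or injection property as used in \cite{Herkert,BG,Camano}.
\end{enumerate}
We do not reach $l=O(k)$, and our constants are far too large to guide the choice of
$l$ in a computation.

Section~\ref{sec:mor} recalls the algorithm. Section~\ref{sec:sampling} counts the
small eigenvalues of sampled Gram matrices, starting from an inequality of Nazarov
\cite{Nazarov}. Section~\ref{sec:quasi} proves quasi-optimality, and
Section~\ref{sec:infl} discusses padding and power iterations.
Section~\ref{sec:conc} concludes.

\section{Structure-Preserving MOR}\label{sec:mor}
\subsection{Ortho-symplectic bases and the complex SVD}
Let $\Xs=[Q_{\mathrm s};P_{\mathrm s}]\in\R^{2N\times n}$ be a snapshot matrix. Put
$\Xc=Q_{\mathrm s}+\mathrm iP_{\mathrm s}$, and let $\sigma_1\ge\sigma_2\ge\dots$ be
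its singular values, continued by zeros. The ortho-symplectic bases of size $2k$ are
the matrices
\[
V(U)=\begin{pmatrix}\operatorname{Re}U&-\operatorname{Im}U\\
\operatorname{Im}U&\operatorname{Re}U\end{pmatrix},
\qquad U\in\Cn^{N\times k},\quad U\h U=I .
\]
For $V=V(U)$ one has $\|\Xs-VV^{\mathsf T}\Xs\|_F=\|\Xc-UU\h\Xc\|_F$, see
\cite[Section~3]{Herkert}. The cSVD takes the $k$ leading left singular vectors of
$\Xc$ for $U$ and attains the minimal squared error $\sum_{j>k}\sigma_j^2$.

\subsection{The randomized complex SVD and zero padding}
\begin{definition}
An SRFT is a matrix $\Omega=\sqrt{n/l}\,DFR\in\Cn^{n\times l}$. Here $D$ is diagonal
with independent uniform phases, $F$ is the unitary discrete Fourier transform, and
$R$ selects $l$ distinct columns uniformly at random and independently of $D$.
\end{definition}
With $l=k+p_{\mathrm{ovs}}$ and $q=q_{\mathrm{pow}}\ge0$, the rcSVD
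\cite[Algorithm~2]{Herkert} consists of three steps.
\begin{enumerate}
\item Form $Y=\Xc(\Xc\h\Xc)^q\Omega$ and its matrix $U_Y$ of left singular vectors.
\item Compute the matrix $U_B$ of the $k$ leading left singular vectors of $U_Y\h\Xc$.
\item Return $\Vr=V(U_YU_B)$.
\end{enumerate}
Step 2 gives the best rank-$k$ approximation with columns in $\range U_Y$ \cite{Gu}.
Hence
\begin{equation}\label{best}
\|\Xs-\Vr\Vr^{\mathsf T}\Xs\|_F\le\|\Xc-Z\|_F
\quad\text{if }\rank Z\le k\text{ and }\range Z\subset\range Y .
\end{equation}

\begin{definition}
A matrix with $n$ columns is $\beta$-padded if at least $\beta n$ cyclically
consecutive columns are zero.
\end{definition}
Any matrix of $n_{\mathrm s}$ snapshots becomes $\beta$-padded when it is extended by
zeros to $n\ge n_{\mathrm s}/(1-\beta)$ columns. This changes neither the $\sigma_j$
nor the projection error of any basis.

\section{Small Eigenvalues of Sampled Gram Matrices}\label{sec:sampling}
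\subsection{Notation and known results}
Fix $\beta,\eps_0\in(0,1/2]$. Constants may depend on these two numbers only. Let
$\kappa\ge\kappa_0$ be an integer, where $\kappa_0$ is a sufficiently large constant.
Assume $n\ge4\kappa$ and put
\[
L=\log\log\kappa,\qquad b=\lceil\log^2\kappa\rceil .
\]
An event is \emph{negligible} if its probability is at most $e^{-\gamma b}$ for a
constant $\gamma>0$. We often use that, for large $\kappa$, $e^{-\gamma L^2}$ is
smaller than any fixed negative power of $b$.

Give $\Zn$ the measure $\nu(E)=\kappa|E|/n$. The vector
$\omega_u=\kappa^{-1/2}(e^{-2\pi\mathrm iau/n})_{a\in\Zn}$ is a multiple of column $u$
of $F$. We identify $f\in\Cn^n$ with the function $f(u)=\omega_u\h f$. This
identification is unitary onto $L^2(\nu)$, and we write $\|f\|_E^2=\int_E|f|^2\dn$.
Let $\cF\subset\Cn^n$ be a subspace of dimension at most $\kappa$, and let $x_u$ be the
orthogonal projection of $\omega_u$ onto $\cF$. For a set $E$ and a multiset $T$ define
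the operators
\[
A_E=\int_Ex_ux_u\h\dn(u),\qquad G_T=\sum_{u\in T}x_ux_u\h\qquad\text{on }\cF .
\]
Then $A_{\Zn}=I$. Let $m_T(\eta)$ be the number of eigenvalues of $G_T$ in $[0,\eta]$.
A \emph{sample of intensity $c$} consists of a Poisson$(c\kappa)$ number of independent
uniform points of $\Zn$. Intensities add when independent samples are combined.

We use four known facts. In (F1) and (F2), $T$ is a sample of intensity $c$.

\medskip\noindent\textbf{(F1) Matrix Chernoff bounds} \cite[Lemmas~3.4 and~5.8]{Tropp}.
Let $Z=Z_*+\sum_{u\in T}Z_u$ with fixed $d\times d$ matrices $Z_*\succeq0$ and
$0\preceq Z_u\preceq I$. Then $\E\tr e^{tZ}\le\tr\exp((e^t-1)\E Z)$ for real $t$; the
Poisson case is a limit of binomial ones. This has the following consequences.
\begin{itemize}
\item If $\E Z\succeq\mu I$, the expected number of eigenvalues in $[0,\mu/2]$ is at
most $de^{-\mu/8}$.
\item $\Prob(\|Z\|\ge t)\le de^{2\|\E Z\|-t}$.
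\item If $\|\E Z-\mu I\|\le\gamma\mu/2$ with $\gamma\le1$, the expected number of
eigenvalues outside $[(1-\gamma)\mu,(1+\gamma)\mu]$ is at most $2de^{-\gamma^2\mu/20}$.
\end{itemize}

\noindent\textbf{(F2) Bounded differences.} Let $c\le b$, and let $\Phi(T)$ change by
at most one when a point is added. Then $\Phi\le\E\Phi+\kappa^{0.6}$ outside a
negligible event. This follows from McDiarmid's inequality given $|T|$ and from the
concentration of $|T|$. By interlacing, it applies to the number of eigenvalues of
$G_T$ inside or outside an interval.

\medskip\noindent\textbf{(F3) Hanson--Wright inequality} \cite{RV}. A vector $\xi$ of
independent uniform phases and a fixed matrix $M$ satisfy, with an absolute $\gamma>0$,
\[
\Prob(|\xi\h M\xi-\tr M|>t)\le
4\exp\bigl(-\gamma\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\bigr).
\]
Now let $M$ have $n$ columns, $\|M\|\le1$ and $\|M\|_F^2\le\kappa$. Integrating the
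tail bound for $M\h M$ and using Markov's inequality gives, outside a negligible event,
\begin{equation}\label{flat}
\int_{\mathcal X}\bigl(1+\|MD\omega_u\|^8\bigr)\dn\le e^{-b},\qquad
\mathcal X=\{u:\|MD\omega_u\|^2>\|M\|_F^2/\kappa+\eps_0\}.
\end{equation}

\noindent\textbf{(F4) Nazarov's inequality} \cite{Nazarov}. There is an absolute
constant $a_0$ such that every trigonometric polynomial $p$ with at most $m$ nonzero
coefficients and every subset $S$ of the circle $\mathbb T$ with normalized measure
$|S|\ge1/3$ satisfy
\[
\int_{\mathbb T}|p|^2\le e^{a_0m(1-|S|)}\int_S|p|^2 .
\]

\subsection{Recovery from the complement of a small set}
We call $\Lambda\subset\Zn$ \emph{admissible} if $|\Lambda|\le\kappa$ and $\Lambda$
avoids at least $\beta n$ cyclically consecutive residues. In this subsection
$\cF=\Cn^\Lambda$ is the coordinate subspace of an admissible set with
$|\Lambda|=\kappa$, so that $\|x_u\|=1$. The first lemma transfers (F4) to the grid. It
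is the step that needs the padding.

\begin{lemma}\label{remez}
There is a constant $a_1$ such that $A_{E^c}\succeq e^{-a_1s}I$ whenever $\nu(E)\le s$
and $1\le s\le b$.
\end{lemma}
\begin{proof}
Represent $\Lambda$ by integers from an interval of length at most $(1-\beta)n$. Then
$f\in\cF$ extends to an $n$-periodic trigonometric polynomial on $\R$ with
$\int_0^n|f|^2=\sum_{u\in\Zn}|f(u)|^2$. Regard $E$ as a periodic set of integers. Let
$d\ge1$ be an integer and $r=25d/\beta^2$. Call $y\in\R$ good if $\dist(y,E)\ge1$ and
$E_y=E\cap[y-r,y+r]$ has at most $d$ elements. The proportion of points that are not
good is at most $(2+2r/d)|E|/n\le52\beta^{-2}s/\kappa$.

For good $y$ put
\[
\chi(z)=\Bigl(\frac{\sin(\pi\beta z/(2d))}{\pi\beta z/(2d)}\Bigr)^{2d}
\prod_{v\in E_y}\Bigl(1-\frac z{v-y}\Bigr).
\]
This function is in $L^2(\R)$ and has exponential type $\pi\beta$. Hence the spectrum
of $f\,\chi(\cdot-y)$ lies in an interval of length one, and the sampling theorem gives
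\begin{equation}\label{shannon}
|f(y)|^2\le\sum_{j\in\mathbb Z}|f(j)|^2|\chi(j-y)|^2 .
\end{equation}
The terms with $j\in E_y$ vanish. The $i$-th nearest point of $E_y$ is at distance at
least $i/2$ from $y$, so the product in $\chi$ has modulus at most
$(d+2|z|)^d/d!\le(e(1+2|z|/d))^d$. Therefore $|\chi(z)|\le(140/\beta^2)^d$ for
$|z|\le r$, and $|\chi(z)|\le(r/(7|z|))^d$ for $|z|>r$. Integrating \eqref{shannon}
over the good $y\in[0,n)$ yields
\[
\int_{\text{good}}|f|^2\le2r\Bigl(\frac{140}{\beta^2}\Bigr)^{2d}
\sum_{u\in\Zn\setminus E}|f(u)|^2+\frac{50}{\beta^2\,49^{d}}\sum_{u\in\Zn}|f(u)|^2 .
\]
By (F4), the left side is at least $e^{-52a_0s/\beta^2}\sum_{u\in\Zn}|f(u)|^2$. Take
$d=\lceil Cs\rceil$ with a constant $C$ so large that the last term is at most half of
this lower bound.
\end{proof}

The set $E$ will later depend on the sample. We therefore need a recovery formula whose
coefficients are dominated by one function for all $E$.

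\begin{lemma}\label{maximal}
There is a constant $a_2\ge1$ with the following property. For $2\le s\le b/4$ there is
a symmetric kernel $K\ge0$ with $\int K(t,u)^2\dn(u)\le e^{a_2s\log s}$ for all $t$,
such that
\[
|f(t)|\le\int_{E^c}K(t,u)|f(u)|\dn(u)
\qquad\text{for all }f\in\cF,\ t\in\Zn\text{ and }\nu(E)\le s .
\]
\end{lemma}
\begin{proof}
Let $s_0\in(1/4,1/2]$ be a multiple of $\kappa/n$, and let $s_j=2^js_0$. Put
$\Gamma_E=(I-A_E)^{-1}$ and
\[
\cM_jz(t)=\max_{\nu(E)\le s_j}|x_t\h\Gamma_Ez|,\qquad
\rho_j=\max_{z\in\cF,\ \|z\|=1}\|\cM_jz\|_{L^2(\nu)}\ge1 .
\]
From $\Gamma_E=I+A_E\Gamma_E$ and the Cauchy--Schwarz inequality,
\[
\cM_0z(t)\le|z(t)|+\Bigl(\tfrac12\int|x_t\h x_u|^2\,\cM_0z(u)^2\dn(u)\Bigr)^{1/2}.
\]
Since $\int|x_t\h x_u|^2\dn(t)=1$, we get $\rho_0\le1+\rho_0/\sqrt2$, so $\rho_0\le4$.

Now let $2^j\le b$ and $\nu(E)\le s_{j+1}\le2^j$, and write $\phi=\cM_jz$. Split $E$
into sets $E_1,E_2$ of measure at most $s_j$ such that $\phi(u)\ge\phi(v)$ for
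$u\in E_1$ and $v\in E_2$. For $u\in E_1$, the identity
$\Gamma_E=\Gamma_{E_1}+\Gamma_EA_{E_2}\Gamma_{E_1}$ and Lemma~\ref{remez} give
\[
|x_u\h\Gamma_Ez|\le\phi(u)+\|\Gamma_E\|\int_{E_2}\phi\dn\le\gamma_j\phi(u),
\qquad\gamma_j:=1+s_je^{a_12^j}.
\]
The identity $\Gamma_E=\Gamma_{E_2}+\Gamma_{E_2}A_{E_1}\Gamma_E$ then gives, for all $t$,
\[
|x_t\h\Gamma_Ez|\le\phi(t)+
\gamma_j\Bigl(s_j\int\cM_jx_u(t)^2\,\phi(u)^2\dn(u)\Bigr)^{1/2}.
\]
The right side does not depend on $E$. Taking $L^2$ norms in $t$ yields
$\rho_{j+1}\le\rho_j+\gamma_j\sqrt{s_j}\,\rho_j^2$. Hence
$\log\rho_{j+1}\le2\log\rho_j+O(2^j)$, and $\log\rho_j=O((j+1)2^j)$.

Take the least $j$ with $s_j\ge s$, so that $2^j<8s$, and put $K(t,u)=\cM_jx_u(t)$. The
claim follows from $f(t)=\int_{E^c}(x_t\h\Gamma_Ex_u)f(u)\dn(u)$.
\end{proof}

The next lemma is a variant of the leverage-reducing reweighting of Cohen et
al.~\cite{CLMMPS}.

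\begin{lemma}\label{weights}
For $B\subset\Zn$ and $0<\zeta<1$ there are weights $w_u\in[0,1]$, vanishing on $B$,
such that $H=\zeta I+\int w_ux_ux_u\h\dn$ satisfies $w_ux_u\h H^{-1}x_u\le2$ for all
$u$, and $\nu\{w<1\}\le2\nu(B)+\zeta\kappa$.
\end{lemma}
\begin{proof}
The function $2\int_{B^c}\log w\dn-\log\det H$ attains its maximum on $(0,1]^{B^c}$,
because it tends to $-\infty$ when a weight tends to zero. At a maximizer,
$w_ux_u\h H^{-1}x_u\le2$, with equality if $0<w_u<1$. Since $H^{-1}\succeq(1-\zeta)I$,
\[
\kappa\ge\int w_ux_u\h H^{-1}x_u\dn\ge2\nu\{0<w<1\}+\nu\{w=1\}-\zeta\kappa .
\]
As $\nu(\Zn)=\kappa$, this means $\nu\{0<w<1\}\le\nu(B)+\zeta\kappa$.
\end{proof}

\subsection{Adding and deleting sample points}
In this subsection $\cF$ is any subspace of dimension at most $\kappa$. For a multiset
$S$ put
\[
B_S(\eta,\alpha)=\{u:\ x_u\h(I+G_S/\eta)^{-1}x_u>\alpha\}.
\]

\begin{lemma}\label{unit}
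Let $T$ consist of a fixed multiset $S$ and a sample of intensity one.
\begin{enumerate}
\item[(a)] For $0<\eta\le1$ and $0<\zeta\le1/(4b)$ there is a set $B$, determined by
$S$, with $\nu(B)\le m_S(\eta)/\zeta^2$, such that
$A_{B^c}\preceq\zeta(I+G_T/(\eta\zeta^2))$ outside a negligible event.
\item[(b)] If all $\|x_u\|\le1$ and $0<\eta\le1/(8b)$, then
$m_T(\eta)\le2\nu(B_S(\eta,1/(8b)))$ outside a negligible event.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta\le\alpha$, $B=B_S(\eta,\alpha)$ and $Q=b\alpha(I+G_S/\eta)$. For $u\notin B$
we have $x_ux_u\h\preceq Q/b$. Let $G'$ be the Gram operator of the new points outside
$B$. Apply (F1) to $b(Q+A_{B^c})^{-1/2}(Q+G')(Q+A_{B^c})^{-1/2}$, whose mean is $bI$.
Except with probability $\kappa e^{-b/8}$ we get $Q+G'\succeq(Q+A_{B^c})/2$, and so
\begin{equation}\label{form}
A_{B^c}\preceq Q+2G'\preceq2b\alpha(I+G_T/\eta).
\end{equation}

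For (a), use \eqref{form} with $(\eta\zeta^2,2\zeta^2)$ in place of $(\eta,\alpha)$. If
$\Pi$ is the spectral projector of $G_S$ for $[0,\eta]$, then
$(I+G_S/(\eta\zeta^2))^{-1}\preceq\Pi+\zeta^2I$. Thus $\|\Pi x_u\|^2>\zeta^2$ on $B$,
while $\int\|\Pi x_u\|^2\dn=m_S(\eta)$.

For (b), take $\alpha=1/(8b)$. By \eqref{form}, the quadratic form of $A_B=I-A_{B^c}$
is at least $1/2$ on the unit vectors of the spectral subspace of $G_T$ for $[0,\eta]$.
Hence $m_T(\eta)\le2\tr A_B\le2\nu(B)$.
\end{proof}

The following lemma uses the entropy and coupling method of Marton \cite{Marton}.

\begin{lemma}\label{transport}
Let $\cA$ be a family of multisets that is closed under deleting points. Suppose that a
sample of intensity $c+1$ belongs to $\cA$ with probability greater than $e^{-h}$. Then,
with probability at least $1/2$, a sample of intensity $c$ can be turned into a member
of $\cA$ by deleting at most $h(c+1)$ points.
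\end{lemma}
\begin{proof}
The Poisson multiplicities are limits in total variation of binomial ones. So it
suffices to treat finitely many independent Bernoulli variables, with parameter $p_1$
for the larger sample and $p=p_1(1-\gamma/2)$ for the smaller one, where
$\gamma=2/(c+1)$. Condition the larger sample on $\cA$, and let $\pi_i$ be the
conditional probability that its $i$-th variable equals one, given the earlier ones. By
the chain rule for relative entropy, $\sum_i\E\,\mathrm{KL}(\pi_i\|p_1)\le h$. The
variational formula for relative entropy gives
\[
\mathrm{KL}(\pi_i\|p_1)\ge-\gamma\pi_i-\log\bigl(1-p_1(1-e^{-\gamma})\bigr)
\ge\gamma(p-\pi_i).
\]
Generate the conditioned sample and the smaller sample sequentially from the same
uniform random variables. Their intersection is in $\cA$. The expected number of points
of the smaller sample outside the intersection is $\sum_i\E(p-\pi_i)_+\le h/\gamma$.
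Markov's inequality finishes the proof.
\end{proof}

Deleting $b$ points affects at most $b$ directions. Fresh points repair such a defect
with very high probability.

\begin{lemma}\label{repair}
Let $y_u\in\cF$ and $Z_*\succeq0$ satisfy $\|y_u\|^2\le2$ and
$Z_*+\int y_uy_u\h\dn=I$. Let $W_1\subset\cF$ be a subspace of dimension at most $b$.
Let $s\ge1$ be an integer, $1\le c'\le b/10$, $0<\zeta\le b^{-10}$ and
$\psi=\zeta^{1/4}$. Let $T'$ be a sample of intensity $2c'$. Up to a negligible event,
the probability that some $g\in\cF$ satisfies
\begin{gather}
\|g\|^2\le2,\qquad\dist(g,W_1)^2\le2\zeta,\qquad g\h Z_*g\le\zeta,\qquad
\sum_{u\in T'}|y_u\h g|^2\le\zeta,\label{g1}\\
\int_{E^c}|y_u\h g|^2\dn\ge4s\psi\quad\text{whenever }\nu(E)\le s\label{g2}
\end{gather}
is at most $b^se^{-c's/16}+e^{3s-c's/4}$.
\end{lemma}
\begin{proof}
Split $T'$ into independent samples $T_1,T_2$ of intensity $c'$. Outside a negligible
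event, $\|\sum_{T_i}y_uy_u\h\|\le b$ for $i=1,2$ by (F1), and
$|T_2|\ge J:=\lceil c'\kappa/2\rceil$.

First we use $T_1$ to reduce the dimension from $b$ to $s$. The operator
$Z=c'Z_*+\sum_{T_1}y_uy_u\h$ has mean $c'I$ and norm at most $2b$. Let $W_2$ be the
spectral subspace for $[0,c'/2]$ of its compression to $W_1$. If $\dim W_1\ge s$,
consider the $s$-th additive compound of this compression. It acts on
$\bigwedge^sW_1$, which has dimension at most $b^s$, and its eigenvalues are the sums
of $s$ eigenvalues with distinct indices. Taking the compound is linear and preserves
positivity. It maps $I$ to $sI$ and preserves the norm of a positive rank-one operator.
So (F1) shows that $\dim W_2<s$ except with probability $b^se^{-c's/16}$. Fix such a
$T_1$.

Let $g$ satisfy \eqref{g1} and \eqref{g2}, and let $g',g''$ be its projections onto
$W_1,W_2$. Then ${g'}\h Zg'\le2(1+c')\zeta+8b\zeta\le9b\zeta$, and hence
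$\|g-g''\|^2\le20b\zeta$. It follows that
\begin{equation}\label{g3}
\sum_{u\in T_2}|y_u\h g''|^2\le\psi^2,
\end{equation}
and that $g''$ satisfies \eqref{g2} with $s\psi$ in place of $4s\psi$. Put
$\phi_v(u)=\min\{|y_u\h v|^2/\psi,1\}$. Either the set $\{\phi_{g''}=1\}$ has measure
greater than $s$, or it can be used as $E$. In both cases $g''$ belongs to the compact
set
\[
\mathcal C=\Bigl\{v\in W_2:\ \|v\|^2\le2,\ \int\phi_v\dn\ge s\Bigr\},
\]
which does not depend on $T_2$. We may assume that it is nonempty.

Next we use a determinant potential, as in \cite{APS}. Let $u_1,u_2,\dots$ be
independent uniform points whose initial segment is $T_2$. Let $\Sigma_i$ be the
compression of $\psi^2I+\sum_{j\le i}y_{u_j}y_{u_j}\h$ to $W_2$. Let $v_i$ minimize
$v\h\Sigma_{i-1}v$ over $\mathcal C$, and put $\xi_i=\phi_{v_i}(u_i)\in[0,1]$. Given the
past, $\xi_i$ has mean at least $s/\kappa$, so $e^{-\xi_i}$ has mean at most
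$e^{-s/(2\kappa)}$. Consequently
\[
\Prob\Bigl(\sum_{i\le J}\xi_i\le3s\Bigr)\le e^{3s-c's/4}.
\]
If some $g''\in\mathcal C$ satisfies \eqref{g3}, then $v_i\h\Sigma_{i-1}v_i\le3\psi^2$
for all $i\le J$, and therefore
\[
\frac{\det\Sigma_i}{\det\Sigma_{i-1}}\ge
1+\frac{|y_{u_i}\h v_i|^2}{v_i\h\Sigma_{i-1}v_i}\ge1+\frac{\xi_i}{3\psi}
\ge(3\psi)^{-\xi_i}.
\]
But $\det\Sigma_J/\det\Sigma_0\le(1+b/\psi^2)^s\le(3\psi)^{-3s}$. This forces
$\sum_{i\le J}\xi_i\le3s$.
\end{proof}

\subsection{Coordinate subspaces}
We now square the proportion of small eigenvalues repeatedly, each time at the price of
an additional intensity $O(L)$. Lemma~\ref{maximal} plays the role that the minimum
distance has in threshold results for erasure decoding \cite{TZ}.

\begin{proposition}\label{coord}
There is a constant $C_1$ such that, for $\cF=\Cn^\Lambda$ with admissible $\Lambda$, a
sample $T$ of intensity at least $C_1L^2$ satisfies
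\[
\Prob\bigl(m_T(\eta)>\kappa\eta^{200}\bigr)\le\kappa^{-2}
\qquad\text{for each }0<\eta\le e^{-L^2/10}.
\]
\end{proposition}
\begin{proof}
Enlarging $\Lambda$ can only increase $m_T$, so we assume $|\Lambda|=\kappa$. Put
$\theta=1/4000$. Let $\mathrm H(c,h)$ be the statement that a sample $T$ of intensity
$c$ satisfies $\E\,m_T(e^{-\theta h})\le\kappa e^{-h}$. By (F1), $\mathrm H(8L^2,L^2)$
holds. We show, with $c'=C_2L$ for a constant $C_2$, that
\begin{equation}\label{step}
\mathrm H(c,h)\ \Longrightarrow\ \mathrm H(c+2c'+3,\,2h)
\qquad\text{for }L^2\le h\le5\log\kappa,\quad c\le L^3 .
\end{equation}

\emph{Parameters.} Put $\zeta=e^{-\theta h/2}$, $\eta'=\zeta^4$ and
$s=\lfloor\theta h/(16a_2L)\rfloor$. Then $2\le s\le\log\kappa$, and the kernel of
Lemma~\ref{maximal} satisfies $\int K(t,u)^2\dn(u)\le\zeta^{-1/8}$. We have
$Ls\ge\theta h/(32a_2)$, $b\le e^{3L}$ and $e^{-3h}\ge\kappa^{-15}$. So we can fix
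$C_2$ such that the probability in Lemma~\ref{repair}, including the negligible event,
is at most $e^{-3h}$.

Say that a multiset $S$ \emph{misses} $t$ if $t\in B_S(\eta',1/(8b))$. Let $T'$ be a
sample of intensity $2c'$. Let $\cA_t$ be the family of all $S$ such that $S+T'$ misses
$t$ with probability greater than $e^{-3h}$. This family is closed under deleting
points.

\emph{Claim: a sample of intensity $c+2$ belongs to $\cA_t$ with probability at most
$e^{-3h}$.} Translations of $\Zn$ act on the vectors $x_u$ by unitary maps of $\cF$, so
this probability does not depend on $t$. Suppose that it exceeds $e^{-3h}$. Let $T$ be
a sample of intensity $c+1$, and let $t$ be uniform and independent of $T$. By
Lemma~\ref{transport}, with probability at least $1/2$ we obtain a member $S$ of
$\cA_t$ by deleting at most $3h(c+2)\le b$ points from $T$.

By $\mathrm H(c,h)$ and Lemma~\ref{unit}(a) with $\eta=\zeta^2$, there is a random set
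$B$, independent of $t$, with $\E\nu(B)\le\kappa e^{-h}/\zeta^2\le\kappa\zeta$, such
that $A_{B^c}\preceq\zeta(I+G_T/\eta')$ outside a negligible event. Take $w$ and $H$
from Lemma~\ref{weights} and put $B'=\{w<1\}$. Then $\E\nu(B')\le3\kappa\zeta$, and so
$\E\int_{B'}K(t,u)^2\dn(u)\le3\zeta^{7/8}=o(1/b)$. Hence there is an outcome for which
$S$ exists and
\begin{equation}\label{outcome}
H\preceq2\zeta I+\zeta G_T/\eta',\qquad\int_{B'}K(t,u)^2\dn(u)\le\frac1{32b}.
\end{equation}
Fix this outcome, so that only $T'$ remains random. Put
\[
y_u=\sqrt{w_u}\,H^{-1/2}x_u,\qquad Z_*=\zeta H^{-1},\qquad
Q=H^{-1/2}(2\zeta I+\zeta G_S/\eta')H^{-1/2}.
\]
Let $W_1$ be the spectral subspace of $Q$ for $[0,1)$. Since $G_T-G_S$ has rank at most
$b$, \eqref{outcome} gives $\dim W_1\le b$. Thus the assumptions of Lemma~\ref{repair}
hold.

If $S+T'$ misses $t$, there is $f\in\cF$ with
\[
\|f\|^2+f\h G_{S+T'}f/\eta'\le1,\qquad|f(t)|^2>1/(8b).
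\]
The vector $g=H^{1/2}f$ has $y_u\h g=\sqrt{w_u}f(u)$ and $g\h Qg\le2\zeta$, and it
satisfies \eqref{g1}. For $\nu(E)\le s$, Lemma~\ref{maximal} and \eqref{outcome} give
\[
(8b)^{-1/2}<|f(t)|\le
\zeta^{-1/16}\Bigl(\int_{E^c}w|f|^2\dn\Bigr)^{1/2}+(32b)^{-1/2}.
\]
So $\int_{E^c}|y_u\h g|^2\dn\ge\zeta^{1/8}/(32b)\ge4s\zeta^{1/4}$, which is \eqref{g2}.
By Lemma~\ref{repair}, $S+T'$ misses $t$ with probability at most $e^{-3h}$. This
contradicts $S\in\cA_t$ and proves the claim.

\emph{Conclusion.} By the claim, a sample of intensity $c+2+2c'$ misses each $t$ with
probability at most $2e^{-3h}$. After one more unit of intensity, Lemma~\ref{unit}(b)
bounds the expected number of eigenvalues in $[0,\eta']$ by
$5\kappa e^{-3h}\le\kappa e^{-2h}$. This proves \eqref{step}.

After at most $2L$ applications of \eqref{step}, $h$ exceeds $5\log\kappa$, and the
intensity is at most $C_1L^2$ for a constant $C_1$. Adding points can only decrease
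$m_T$, so it suffices to consider intensity exactly $C_1L^2$. For this intensity we
have shown
\[
\E\,m_T(\eta)\le\kappa\max\{\eta^{2000},\kappa^{-5}\}
\qquad\text{for }0<\eta\le e^{-\theta L^2}.
\]
If $\eta^{200}\ge\kappa^{-1/3}$, the proposition follows from (F2). Otherwise
$\Prob(m_T(\eta)\ge1)\le\E\,m_T(\eta)\le\kappa^{-2}$.
\end{proof}

\section{Quasi-Optimality of the rcSVD with Zero Padding}\label{sec:quasi}
A general subspace is not translation invariant, so the preceding proof does not apply
to it. The random phases, however, force almost all poorly sampled directions to lie
close to one coordinate subspace.

\begin{proposition}\label{general}
There is a constant $C_3$ with the following property. Let $V_1$ have $n$ rows and at
most $\kappa/6$ orthonormal columns, and suppose that
$\Lambda=\{a:(V_1V_1\h)_{aa}>1/2\}$ is admissible. Let $\cF=\range(D\h V_1)$, and let
$T$ be a sample of intensity $c\ge C_3L^2$, independent of $D$. Call an eigenvalue
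$\lambda_i$ of $G_T$ an outlier if $|\lambda_i-c|>\eps_0c$. With probability
$1-O(L\kappa^{-2})$, the operator $G_T$ is invertible and
\[
\sum_{\text{outliers}}(\lambda_i^{-2}+\lambda_i^2)\le\kappa c^{-6}.
\]
\end{proposition}
\begin{proof}
We discard $O(L)$ negligible events without further mention.

\emph{Number of outliers.} Since $|\Lambda|\le\kappa/3$, the space
$\cF^+=\cF+\Cn^\Lambda=D\h(\range V_1+\Cn^\Lambda)$ has dimension at most $\kappa/2$. By
\eqref{flat}, the projection of $\omega_u$ onto $\cF^+$ has norm at most one outside a
set $\mathcal X$, and $\|A_{\mathcal X}\|\le e^{-b}$. By Markov's inequality, the points
of $T$ in $\mathcal X$ contribute at most $ce^{-b/2}$ in norm to the Gram operator on
$\cF^+$. Apply (F1) to the other points. The expected number of eigenvalues of their
Gram operator at distance more than $\eps_0c/2$ from $c$ is at most
$2\kappa e^{-\eps_0^2c/80}$. So for $c\ge b$ there are no outliers.

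Assume $c<b$ from now on, and put $\zeta_0=e^{-L^2}$. For large $C_3$, (F2) shows that
there are at most $\kappa\zeta_0^{40}$ outliers. In the same way, a subsample
$T_0\subset T$ of intensity $c/2$ has $m_{T_0}(\zeta_0^4)\le\kappa\zeta_0^{40}$. By
(F1) we also have
\begin{equation}\label{upper}
\sum_{u\in T}|f(u)|^2\le4b\|f\|^2\qquad\text{for }f\in\cF^+ .
\end{equation}

\emph{The off-diagonal part of the projector.} Let $P=D\h V_1V_1\h D$ and
$\Delta=P-\operatorname{diag}P$, so that $\|\Delta\|\le1$. Let $f_\Lambda$ be the
projection of $f$ onto $\Cn^\Lambda$. Then
\begin{equation}\label{light}
f\h\Delta f=\sum_a(1-P_{aa})|f_a|^2\ge\tfrac12\|f-f_\Lambda\|^2
\qquad\text{for }f\in\cF .
\end{equation}
On $L^2(\nu)$, the operator $\Delta$ has the kernel $\omega_t\h\Delta\omega_u$. Each
value of this kernel is a quadratic form in the phases, whose matrix has zero diagonal
and Frobenius norm at most $\kappa^{-1/2}$. By (F3) and Markov's inequality, the values
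of modulus above $b\kappa^{-1/2}$ contribute at most $1/\kappa$ to the integral of the
squared modulus of the kernel. Hence, simultaneously for all $B\subset\Zn$,
\begin{equation}\label{hs}
\|1_B\Delta1_B\|_F^2\le b^2\nu(B)^2/\kappa+1/\kappa ,
\end{equation}
where $1_B$ denotes multiplication by the indicator of $B$ in $L^2(\nu)$.

\emph{Induction.} Put $\zeta_{j+1}=\zeta_j^{3/2}$, and let $j_*\le3L$ be the first index
with $\kappa\zeta_{j_*}^{40}<1$. Take nested subsamples
$T_0\subset T_1\subset\dots\subset T_{j_*}\subset T$ with independent increments of
intensity one. We show that
\begin{equation}\label{ind}
m_{T_j}(\zeta_j^4)\le\kappa\zeta_j^{40}\qquad\text{for }0\le j\le j_* .
\end{equation}
Assume this for some $j<j_*$, and write $\zeta=\zeta_j\ge\kappa^{-1/40}$. Let $W$ be the
spectral subspace of $G_{T_{j+1}}$ for $[0,\zeta^6]$. By Lemma~\ref{unit}(a), there is a
set $B$ with $\nu(B)\le\kappa\zeta^{38}$ such that $\|f\|_{B^c}^2\le2\zeta$ for all unit
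vectors $f\in W$. By \eqref{hs}, at most $\kappa\zeta^{61}$ eigenvalues of
$1_B\Delta1_B$ exceed $\sqrt\zeta$. Let $W'$ consist of the vectors of $W$ that are
orthogonal to the corresponding eigenvectors.

A unit vector $f\in W'$ has $f\h\Delta f\le\sqrt\zeta+2\sqrt{2\zeta}\le4\sqrt\zeta$. So
$\|f-f_\Lambda\|^2\le8\sqrt\zeta$ by \eqref{light}, and \eqref{upper} gives
\[
\sum_{u\in T_0}|f_\Lambda(u)|^2\le2\zeta^6+64b\sqrt\zeta\le\zeta^{1/3}\|f_\Lambda\|^2 .
\]
The map $f\mapsto f_\Lambda$ is injective on $W'$. By the min-max principle and
Proposition~\ref{coord}, applied to $\Cn^\Lambda$, $T_0$ and $\eta=\zeta^{1/3}$, we get
$\dim W'\le\kappa\zeta^{66}$ except with probability $\kappa^{-2}$. Thus
$\dim W\le\kappa\zeta^{60}$, which is \eqref{ind} for $j+1$.

By \eqref{ind}, all eigenvalues of $G_T$ exceed $\zeta_{j_*}^4$. Those in
$(\zeta_{j+1}^4,\zeta_j^4]$ contribute at most $2\kappa\zeta_j^{28}$ to the sum in the
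proposition. The other outliers lie in $(\zeta_0^4,4b]$ and contribute at most
$\kappa\zeta_0^{40}(\zeta_0^{-8}+16b^2)$. The total is at most
$\kappa\zeta_0^{27}\le\kappa b^{-6}\le\kappa c^{-6}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For $0<\beta\le1/2$ and $0<\eps\le1$ there is a constant $C=C(\beta,\eps)$ with the
following property. Let $\Xs\in\R^{2N\times n}$ be $\beta$-padded, let $3\le k\le N$ and
$1/k\le\delta<1$, and let
\[
Ck(\log\log k)^2\le l\le n .
\]
Then, with probability at least $1-\delta$, the rcSVD basis $\Vr\in\R^{2N\times2k}$
satisfies, for every number $q\ge0$ of power iterations,
\[
\|\Xs-\Vr\Vr^{\mathsf T}\Xs\|_F^2\le
\Bigl[1+\Bigl(1+\eps+\frac C{\sqrt{\delta k}}\Bigr)\frac kl
\Bigl(\frac{\sigma_{2k+1}}{\sigma_k}\Bigr)^{4q}\Bigr]\sum_{j>k}\sigma_j^2 .
\]
The power of the quotient is read as one if $q=0$ or $\sigma_k=0$.
\end{theorem}
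\begin{proof}
Put $\eps_0=10^{-4}\eps$, $\kappa=\max\{12k,\kappa_0\}$ and $c=(1-\eps_0)l/\kappa$. For
large $C$ we have $c\ge C_3L^2$ and $n\ge4\kappa$. Generate $R$ from the first $l$
distinct values of a sequence of independent uniform indices. Let $T$ consist of the
first Poisson$(c\kappa)$ terms of this sequence. Outside a negligible event, $|T|\le l$.
Then each $D\omega_u$ with $u\in T$ is a multiple of a column of $\Omega$.

Split the compact SVD as $\Xc=U_1\Sigma_1V_1\h+U_2\Sigma_2V_2\h$, where $\Sigma_1$
contains the first $\min\{2k,\rank\Xc\}$ singular values. A zero column of $\Xc$ gives a
zero row of $V_1$, so Proposition~\ref{general} applies. Assume its conclusion. We write
vectors of $\cF$ in the basis $D\h V_1$, so that $x_u=V_1\h D\omega_u$. With
$\Omega_1=[x_u]_{u\in T}$, the matrix $G=G_T=\Omega_1\Omega_1\h$ is invertible. If
$\rank\Xc\le2k$, then $\range Y=\range\Xc$, and the output is optimal by \eqref{best}.
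So assume $\rank\Xc>2k$, and put
\[
\tau=\sum_{j>k}\sigma_j^2,\qquad z_u=\sqrt{k/\tau}\;\Sigma_2V_2\h D\omega_u,\qquad
\Omega_2=[z_u]_{u\in T},\qquad J=[I_k;0]\in\R^{2k\times k}.
\]

\emph{Deterministic bound.} This step follows the usual structural argument
\cite{HMT,Gu}. The columns of
$U_1\Sigma_1^{2q+1}\Omega_1+\sqrt{\tau/k}\,U_2\Sigma_2^{2q}\Omega_2$ lie in $\range Y$.
Multiply this matrix from the right by $\Omega_1\h G^{-1}\Sigma_1^{-2q}JJ\h V_1\h$. The
product has rank at most $k$ and equals
\[
(\Xc)_{(k)}+\sqrt{\tau/k}\;U_2\Sigma_2^{2q}\Omega_2\Omega_1\h G^{-1}\Sigma_1^{-2q}JJ\h V_1\h ,
\]
where $(\Xc)_{(k)}$ is the rank-$k$ truncated SVD. The rows of the second term are
orthogonal to those of $\Xc-(\Xc)_{(k)}$. So \eqref{best} gives
\begin{equation}\label{struct}
\|\Xs-\Vr\Vr^{\mathsf T}\Xs\|_F^2\le
\tau+\frac\tau k\Bigl(\frac{\sigma_{2k+1}}{\sigma_k}\Bigr)^{4q}
\|\Omega_2\Omega_1\h G^{-1}J\|_F^2 .
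\end{equation}

\emph{Second moments.} Write $v_u=[x_u;z_u]=MD\omega_u$. The matrix $MM\h$ is diagonal.
We have $\|M\|\le1$ because $\sigma_{2k+1}^2\le\tau/k$, and
$\|M\|_F^2\le3k\le\kappa/4$. Condition on a matrix $D$ for which \eqref{flat} holds for
$M$ and for $J\h V_1\h$. Then $\int\|v_u\|^p\dn\le2\kappa$ for $0\le p\le8$. Since
$\int\|z_u\|^2\dn\le k$, the Cauchy--Schwarz inequality on the exceptional set gives
\begin{equation}\label{mean}
\int\|z_u\|^2\|J\h x_u\|^2\dn\le k(k/\kappa+2\eps_0).
\end{equation}
Let $\Xi=\sum_{u\in T}v_uv_u\h-cMM\h$. Any block $\Xi'$ of $\Xi$ is a centered Poisson
sum of matrices $\xi_u=p_ur_u\h$, where $p_u,r_u$ are subvectors of $v_u$. The moment
formulas for such sums give
\begin{gather*}
\E\|\Xi'\|_F^2=c\int\|\xi_u\|_F^2\dn,\\
\operatorname{Var}\|\Xi'\|_F^2=c\int\|\xi_u\|_F^4\dn+
2c^2\iint(\operatorname{Re}\tr\xi_t\h\xi_u)^2\dn(t)\dn(u)\le6c^2\kappa .
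\end{gather*}
Indeed, the last integrand is at most $|p_t\h p_u|^2(\|v_t\|^4+\|v_u\|^4)/2$, and
$\int p_tp_t\h\dn\preceq I$, so the double integral is at most $\int\|v_u\|^6\dn$. Apply
Chebyshev's inequality to $\Xi$ and, using \eqref{mean}, to its block
$\Omega_2\Omega_1\h J$. Except with probability $1/\kappa+\delta/2$,
\begin{equation}\label{cheb}
\|\Xi\|_F^2\le5c\kappa,\qquad
\|\Omega_2\Omega_1\h J\|_F^2\le c\bigl(k^2/\kappa+2\eps_0k+\sqrt{12\kappa/\delta}\bigr).
\end{equation}
In particular, $\|\Omega_2\Omega_1\h\|_F^2\le5c\kappa$ and
$\|\Omega_2\Omega_2\h\|_F\le c\sqrt k+\sqrt{5c\kappa}\le c\sqrt\kappa$.

\emph{Replacing $G^{-1}$ by $I/c$.} Let $\Theta=G^{-1}-I/c$, and let $\Pi$ be the
spectral projector of $G$ for the outliers. Since $\|\Theta(I-\Pi)\|\le2\eps_0/c$,
\[
\|\Omega_2\Omega_1\h\Theta(I-\Pi)\|_F^2\le20\eps_0^2\kappa/c .
\]
The nonzero eigenvalues of $\Omega_1\h\Theta^2\Pi\Omega_1$ are the numbers
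$\lambda_i(\lambda_i^{-1}-c^{-1})^2$ for the outliers $\lambda_i$. Their squares are at
most $\lambda_i^{-2}+\lambda_i^2$. By the Cauchy--Schwarz inequality and
Proposition~\ref{general},
\[
\|\Omega_2\Omega_1\h\Theta\Pi\|_F^2\le
\|\Omega_2\h\Omega_2\|_F\,\|\Omega_1\h\Theta^2\Pi\Omega_1\|_F
\le\kappa/c^2\le\eps_0^2\kappa/c .
\]
Combine these two bounds with \eqref{cheb}, using
$(x+y)^2\le(1+\eps_0)x^2+2y^2/\eps_0$ and $1/c=\kappa/((1-\eps_0)l)$. This gives
\[
\frac l{k^2}\|\Omega_2\Omega_1\h G^{-1}J\|_F^2\le\frac{1+\eps_0}{1-\eps_0}
\Bigl(1+2\eps_0\frac\kappa k+42\eps_0\frac{\kappa^2}{k^2}
+\frac\kappa{k^2}\sqrt{\frac{12\kappa}\delta}\Bigr).
\]
If $\kappa=12k$, the right side is at most $1+\eps+C/\sqrt{\delta k}$. Otherwise $k$ and
$\kappa$ are bounded by the constant $\kappa_0$, and it is at most $C/\sqrt{\delta k}$
for large $C$. Together with \eqref{struct}, this is the asserted bound. None of the
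events used depends on $q$, and their total failure probability is at most
$\delta/2+1/\kappa+O(L\kappa^{-2})\le\delta$.
\end{proof}

With $\delta=1/k$ and $\eps=1$, the quasi-optimality factor is $1+O(k/l)$. By
comparison, the factor in \eqref{old} always exceeds $13$ and grows linearly in $n/l$.
In terms of the hyperparameters, a padded snapshot matrix needs no power iteration and
only
\[
l=O\bigl(k(\log\log k)^2+k/\gamma\bigr)
\]
samples for the factor $1+\gamma$. Step 2 of the algorithm costs $O(Nnl)$ operations, so
the smaller sample size carries over to the operation count.

\section{Influence of Padding and Power Iterations}\label{sec:infl}
Some assumption on the columns is necessary. Let $n=k^2$, and let the row space of $\Xc$
be the coordinate subspace of the multiples of $k$. Then column $u$ of $\Xc DF$ depends
only on $u$ modulo $k$. The optimal error is zero, but for every $q$ the sketch $Y$ has
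rank $k$ only if all $k$ residues are drawn. This takes order $k\log k$ samples and is
the example of \cite[Remark~11.2]{HMT}.

\begin{remark}
The padding was used only to make the set $\Lambda$ of Proposition~\ref{general}
admissible. Theorem~\ref{main} therefore also holds without padding if $\beta n$
cyclically consecutive snapshots have leverage scores $(V_1V_1\h)_{aa}\le1/2$.
\end{remark}

Padding does not turn the SRFT into a subspace embedding. The reason is the familiar
occurrence of large gaps between random points, see \cite{Bass}.

\begin{proposition}\label{noninj}
Let $V$ consist of the first $k$ columns of $I_n$, where $n\ge k^3$ and
$k\le l=o(k\log k)$. Then $\sigma_k(\Omega\h V)\to0$ in probability as $k\to\infty$.
\end{proposition}
\begin{proof}
Since $l^2/n\to0$, we may draw the indices $u_1,\dots,u_l$ independently. Let $d(t,u)$
be the cyclic distance in units of $n/k$. Testing with the Dirichlet kernel centered at
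$t\in\Zn$ gives
\[
\sigma_k(\Omega\h V)^2\le e_t:=\frac k{4l}\sum_{i\le l}d(t,u_i)^{-2}.
\]
Fix $r\ge1$, and choose $m=\lfloor k/(3r)\rfloor$ centers $t$ whose arcs
$\{u:d(t,u)\le r\}$ are disjoint. Each arc contains no index with the same probability
$p=k^{-o(1)}$, and these events are negatively correlated. So at least $mp/2$ arcs are
empty with probability $1-o(1)$. Given that the arc around $t$ is empty, $e_t$ has mean
at most $1/r$ for large $k$. Hence the sum of $e_t$ over the empty arcs has mean at most
$mp/r$. Markov's inequality gives
$\Prob(\sigma_k(\Omega\h V)^2>r^{-1/2})\le2r^{-1/2}+o(1)$, and $r$ is arbitrary.
\end{proof}

This $V$ spans the row space of a $1/2$-padded matrix. So the estimate
$\sigma_k(\Omega\h V)\ge1/\sqrt6$ behind \eqref{old} fails for sample sizes that
Theorem~\ref{main} covers. The error stays small because only a few singular values are
small.

In Theorem~\ref{main}, each power iteration multiplies the bound on the excess error by
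$(\sigma_{2k+1}/\sigma_k)^4$. The second bound stated in \cite{Herkert} has the smaller
quotient $\sigma_{l+1}/\sigma_k$, but also a prefactor proportional to $n$ and the
sample size in \eqref{old}. We claim no improvement of that rate for large $q$.

\section{Conclusion and Outlook}\label{sec:conc}
After a fixed proportion of zero columns has been appended, the rcSVD with a single SRFT
is quasi-optimal among the ortho-symplectic bases with $O(k(\log\log k)^2)$ samples, and
its error bound has the Gaussian leading term. We do not know whether $O(k)$ samples
suffice. One factor $\log\log k$ comes from the exponent $s\log s$ in
Lemma~\ref{maximal}, and the other from the number of steps in Proposition~\ref{coord}.
A second open problem is to obtain constants that are meaningful at the basis sizes used
in MOR.

\end{document}
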